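# Verification of Message-Passing Graph Neural Networks with Normalized Aggregation on Graphs of All Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of bounding the output of a given graph neural network over all finite graphs, with no restriction on sizes or degrees. This problem is undecidable for sum aggregation. We determine its status for real-valued networks with mean, attention and max aggregation and global readouts. Exact verification is undecidable, even with one round of mean aggregation. With any positive tolerance, it is decidable and EXPTIME-complete, and for a fixed network the time is polynomial in the inverse tolerance. The algorithm is a linear program over rounded node states. It avoids constructing counterexamples, whose smallest size can be doubly exponential. The symmetric normalization of graph convolutional networks requires a different argument. For these networks with a mean readout, we obtain an exponential-time algorithm from a semidefinite program.

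## 1 Introduction

A graph neural network (GNN) is trained on finitely many graphs, but its weights define a function on graphs of every size. Formal verification asks whether this function meets a specification on all of them. For instance, one may want to certify that a score stays below a threshold, or that a compressed model stays close to the original.

Sälzer and Lange (2023) proved that such questions are undecidable for ReLU networks with sum aggregation and readout. However, several of the most used architectures do not sum their messages. GraphSAGE takes a mean or a maximum (Hamilton et al., 2017), graph attention networks take a softmax average (Veličković et al., 2018), and graph convolutional networks (GCNs) divide by square roots of degrees (Kipf and Welling, 2017). The reductions for sums rely on counting, which normalization obscures. The node states still take infinitely many values, so procedures for finite-state networks do not apply directly either. To our knowledge, it has remained open whether these architectures can be verified when sizes and degrees are unbounded.

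**Contributions.** Our main result, Theorem 4, computes the supremum of a network over all graphs to any accuracy. It requires the aggregations to be stable in the maximum norm and testable by linear inequalities. This covers mean, attention, max and median aggregation, smooth activations, and mean or max readouts at any depth. Theorem 9 gives the same conclusion for GCNs with a mean readout, whose node states are unbounded.

Two lower bounds complete the picture. Theorem 10 shows that exponential time and doubly exponential counterexamples are necessary for the first class. Theorem 11 shows that the tolerance cannot be removed.

**Related work.** Existing decision procedures restrict the graphs, the arithmetic or the architecture. Node-level verification is decidable under a degree bound (Sälzer and Lange, 2023), where it is NEXPTIME-hard (Sälzer, 2026). Benedikt et al. (2024) and Nunn et al. (2024) decide classes of sum networks without readout, notably with truncated ReLU activations. For quantized arithmetic, the problem is PSPACE-complete without readout (Sälzer et al., 2025) and (co)NEXPTIME-complete with it (Chernobrovkin et al., 2025). Schönherr and Lutz (2025) characterize the logical expressiveness of mean aggregation. See Kuusisto and Lutz (2026) for a survey. When sums are divided by the number of nodes, graphon theory provides finite approximations (Levie, 2023). That theory identifies all large sparse graphs with the empty graph, so it does not cover normalization by degrees.

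We use several existing techniques. The degree-independent stability assumption, and the induction that compares a network with an idealized counterpart, are those of Cordonnier et al. (2024). Deciding up to a numerical tolerance is the approach of Gao et al. (2012). Counting types by linear inequalities is standard in finite model reasoning (Lutz et al., 2005; Pratt-Hartmann, 2007), and Bednarczyk et al. (2021) treat local arithmetic constraints. The encoding of integer programs by walks is due to Eisenbrand and Weismantel (2020).

**Outline.** Sections 2 and 3 define the problems and the networks. Section 4 gives the algorithms and Section 5 the lower bounds. The longer proofs are in the appendices.

## 2 Notations and Definitions

Graphs $G=(V,E)$ are finite, nonempty, simple and undirected. We write $\mathcal N(v)$ for the set of neighbors of $v$, and $\{\!\{\cdot\}\!\}$ for multisets. An *input* on $G$ is a map $x:V\to[0,1]^d$. For a vector $z$, we set $z_{<i}=(z_1,\dots,z_{i-1})$. The semidefinite order is $\preceq$. Accuracies $\varepsilon,\eta,\delta$ are reciprocals of positive integers.

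A network $\Theta$ assigns a real number $\Theta(G,x)$ to each graph and input. Its *value* is
$$\operatorname{val}(\Theta)=\sup_{G,x}\Theta(G,x).$$

**Definition 1 (Verification problems).**

- *Exact verification:* given $\Theta$, decide whether $\Theta(G,x)\ge0$ for some $(G,x)$.
- *Verification with tolerance:* given $\Theta$ and rationals $a<b$ in binary, distinguish $\operatorname{val}(\Theta)\le a$ from $\operatorname{val}(\Theta)\ge b$.

## 3 Message-Passing Networks

We describe a network one scalar at a time. It is a list of $W$ *units* $h_1,\dots,h_W:V\to\mathbb R$, of which the first $d$ are the input coordinates. Each later unit is either *local*,
$$h_i(v)=F_i\big(h_{<i}(v),\{\!\{h_{<i}(u):u\in\mathcal N(v)\}\!\}\big),\tag{1}$$
or a *readout*. A readout is the constant function equal to the mean or the maximum over $V$ of an earlier unit. The last unit is a readout, and its value is $\Theta(G,x)$.

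A final max readout expresses node-level specifications. Running two networks in parallel expresses their largest discrepancy.

**Example 1 (Pointwise units).** The unit is a rational affine function of earlier units at the same node, or the ReLU, tanh or sigmoid of one of them. A composition of such operations is called a *feedforward map*.

**Example 2 (Mean and attention).** For feedforward maps $g$ and $s$, with $s$ clipped to $[-B,B]$, let
$$F(z,\{\!\{z_j\}\!\})=\frac{\sum_je^{s(z,z_j)}g(z,z_j)}{\sum_je^{s(z,z_j)}}.$$
The node itself may be included in both sums. Taking $s=0$ gives mean aggregation.

**Example 3 (Maximum and median).** The unit is the maximum, or the lower median, of the messages $g(z,z_j)$.

An aggregation of no messages equals zero. The size $|\Theta|$ counts weights in binary and $B$ in unary. Clipping is no restriction for decidability, since a bound on the logits can be computed from the weights.

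**Example 4 (Symmetric normalization).** With $D_v=|\mathcal N(v)|+1$, a *convolution unit* has the form
$$h_i(v)=(\hat Ah_j)(v)=\sum_{u\in\mathcal N(v)\cup\{v\}}\frac{h_j(u)}{\sqrt{D_uD_v}},\qquad j<i.$$
A *GCN* consists of input, pointwise and convolution units. Its output is $\psi\big(|V|^{-1}\sum_vh(v)\big)$ for a feedforward map $\psi$.

## 4 Verification with Tolerance

We first treat general local units under two assumptions, which Examples 1–3 satisfy. We then turn to Example 4.

### 4.1 The Linear Programming Method

The assumptions involve known integers $2\le R\le\Lambda$.

**Assumption 2 (Stability).** On every graph and input, all units take values in $[-R,R]$. For every local unit, every number of neighbors, and all arguments in $[-R,R]^{i-1}$,
$$\big|F_i(z,\{\!\{z_j\}\!\})-F_i(z',\{\!\{z'_j\}\!\})\big|\le\Lambda\max\Big(\|z-z'\|_\infty,\max_j\|z_j-z'_j\|_\infty\Big).$$

**Assumption 3 (Linear tests).** Fix a local unit, a sign $\sigma\in\{\pm1\}$, an accuracy $\eta$, a rational point $z\in[-R,R]^{i-1}$ and a rational $a$ with $|a|\le R+1$. There are an integer $b$ and an integer-valued function $\varphi$, both at most $\Lambda/\eta$ in absolute value, such that
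$$\sigma F_i(z,\{\!\{z_j\}\!\})\ge a\ \Longrightarrow\ \sum_j\varphi(z_j)\ge b\ \Longrightarrow\ \sigma F_i(z,\{\!\{z_j\}\!\})\ge a-\eta$$
for every nonempty multiset of rational points of $[-R,R]^{i-1}$. The integer $b$, the values of $\varphi$, and an $\eta$-approximation of $F_i(z,\emptyset)$ are computable in polynomial time.

Sum aggregation violates Assumption 2, because its Lipschitz constant grows with the degree.

**Theorem 4 (Computing the value).** *Under Assumptions 2 and 3, the following hold.*

- **Algorithm.** *The value $\operatorname{val}(\Theta)$ can be computed within $\varepsilon$ in deterministic time $(\Lambda^W/\varepsilon)^{O(W)}\operatorname{poly}(|\Theta|)$.*
- **Witness.** *Some graph with at most $2^{(\Lambda^W/\varepsilon)^{O(W)}}$ nodes has an input on which the output is at least $\operatorname{val}(\Theta)-2\varepsilon$.*

*Sketch of proof (see Appendix A).* Color each node by its rounded state. By stability, it suffices to find colored graphs whose colors nearly satisfy the equations of the network. The linear tests turn these equations into an integer program on the neighbor counts of each node. Sums of solutions of this program correspond to circulations in a finite digraph. One linear program then expresses that both endpoints of each edge are accounted for, and that the readouts are correct. Any rational solution with consistent support can be scaled and realized by a simple graph. ∎

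**Proposition 5 (Application to the examples).** *Networks built from Examples 1–3 satisfy Assumptions 2 and 3, with $R$ and $\Lambda\le2^{\operatorname{poly}(|\Theta|)}$ computable in polynomial time.*

The proof is in Appendix D. Taking $\varepsilon<(b-a)/2$ gives the following.

**Corollary 6.** *Verification with tolerance is in EXPTIME for networks built from Examples 1–3.*

### 4.2 Symmetric Normalization

On a star with $k$ leaves, $\hat A\mathbf 1$ has order $\sqrt k$ at the center. Thus GCNs are neither bounded nor stable in the maximum norm. They are stable in $L^2$, and we show that positivity, symmetry and contraction are the only properties of $\hat A$ that affect their value.

**Definition 7 (Contraction model).** A contraction model consists of a finite set $T$, a positive probability vector $\mu$ on $T$, and a symmetric matrix $e$ with nonnegative entries such that $e\preceq\operatorname{diag}\mu$. Its operator is
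$$(Af)(t)=\frac1{\mu_t}\sum_{t'}e_{tt'}f(t').$$
A GCN is evaluated on an input $T\to[0,1]^d$ by using $A$ for the convolution and $\mu$ for the final mean.

These are finite graphops in the sense of Backhausz and Szegedy (2022). The operator $A$ is self-adjoint on $L^2(\mu)$. It has norm at most one, since $|\langle f,Af\rangle|\le\langle|f|,A|f|\rangle\le\|f\|^2$.

A graph with $n$ nodes gives a model with $\mu_v=1/n$ and $e=\hat A/n$. The semidefinite inequality follows by summing $2f_uf_v/\sqrt{D_uD_v}\le f_u^2/D_u+f_v^2/D_v$. The next lemma is an approximate converse.

**Lemma 8 (Realizing contractions).** *The output of a GCN $\Theta$ on any contraction model is at most $\operatorname{val}(\Theta)$.*

*Proof.* The output is continuous in $(\mu,e)$. After shrinking $e$ slightly and perturbing, we may assume that $\mu,e$ are rational and $\|A\|<1$. Then $w=(I-A)^{-1}\mathbf 1=\sum_kA^k\mathbf 1$ is rational, with $w\ge1$ and $Aw=w-\mathbf 1$.

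For an integer $j$, take classes $V_t$ of size $j^4\mu_t$ and an additional clique $V_0$ of size $j^3$. Prescribe the following neighbor counts:

- a node of $V_t$ has $je_{tt'}w_tw_{t'}/\mu_t$ neighbors in $V_{t'}$, and $jw_t$ neighbors in $V_0$;
- a node of $V_0$ has $j^2\mu_tw_t$ neighbors in $V_t$.

For each pair of classes, the two resulting edge counts agree. If $j$ is large and sufficiently divisible, the class sizes are integers, and each prescribed degree is an even integer smaller than the target class. The required regular and biregular graphs therefore exist. The closed neighborhoods have sizes
$$D_t=1+jw_t(Aw)_t+jw_t=1+jw_t^2,\qquad D_0=j^3+O(j^2).$$

The operator $\hat A$ preserves functions that are constant on the classes. As $j\to\infty$, its matrix on these functions converges, with
$$(\hat Af)(t)\to(Af)(t),\qquad(\hat Af)(0)\to f(0)+\sum_t\mu_tf(t).$$
Give $V_t$ the input of $t$, and give $V_0$ the zero input. By induction, every unit converges on every class, and its limit on $V_t$ is its value in the model. The proportion of nodes in $V_0$ tends to zero, so the outputs converge to that of the model. ∎

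**Theorem 9 (Computing the value of a GCN).** *The value of a GCN with $W$ units can be computed within $\varepsilon$ in deterministic time $2^{\operatorname{poly}(|\Theta|)}\varepsilon^{-O(W)}$. In particular, verification with tolerance is in EXPTIME.*

The proof, in Appendix B, replaces nodes with very large states by heavier nodes with bounded states. It then optimizes over contraction models on a fixed grid.

## 5 Lower Bounds

Call a network *elementary* if it uses only affine and ReLU units, mean aggregation over $\mathcal N(v)$, and readouts, with a single round of aggregation. The last condition means that no neighborhood mean depends on another one. Both results below are proved in Appendix C.

**Theorem 10 (Complexity and witness size).**

1. *For elementary networks, it is EXPTIME-hard to distinguish $\operatorname{val}(\Theta)=1$ from $\operatorname{val}(\Theta)\le0$. Hence the problem of Corollary 6 is EXPTIME-complete.*
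2. *For every $q\ge2$, there is an elementary network of size $\operatorname{poly}(q)$ and value $1$ whose output is positive only on graphs with at least $(3/2)^{2^{q-1}-1}$ nodes.*

**Theorem 11 (Exact verification).** *Exact verification is undecidable for elementary networks, even if all their readouts are means.*

| Networks | Exact | With tolerance |
|---|---|---|
| Elementary | Undecidable | EXPTIME-complete |
| Examples 1–3, any depth | Undecidable | EXPTIME-complete |
| GCNs with a mean readout | Not treated | In EXPTIME |

*Table 1: Verification over all finite graphs, with inputs in $[0,1]^d$.*

## 6 Conclusion

For mean, attention and max aggregation, an arbitrarily small tolerance turns an undecidable verification problem into an EXPTIME-complete one. No bound on sizes, degrees or numerical precision is needed. Theorem 10 also shows that exhaustive testing on small graphs cannot replace verification.

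For GCNs, we have no matching lower bound, and the $L^2$ argument does not cover node-level specifications. Architectures that detect cycles would also need another method, since our reconstruction of a graph preserves only its colored neighborhoods.

## Appendix A. Proof of Theorem 4

### A.1 Rounded States

Set $\eta=\varepsilon/(2\Lambda^W)$, $\delta=\eta/(\Lambda+1)$ and $\Gamma=\delta\mathbb Z\cap[-R,R]$. Fix a vector $r$ assigning a value $r_i\in\Gamma$ to each readout unit. The algorithm will try all such vectors.

A *color* is a vector $t\in\Gamma^W$ together with a flag, "isolated" or "non-isolated". Its input coordinates must lie in $[0,1]$, and its readout coordinates must equal $r$.

We discard some isolated colors by evaluating the local units within $\eta/2$. We keep every color with $|F_i(t_{<i},\emptyset)-t_i|\le\eta$ for all local $i$, and keep none for which one of these errors exceeds $2\eta$. Let $T$ be the set of remaining colors.

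For each $t\in T$, we define a system $A_ty\ge b_t$ on the vector $y\in\mathbb N^T$ of neighbor counts.

- If $t$ is isolated, the system is $-\sum_{t'}y_{t'}\ge0$.
- Otherwise, it contains $\sum_{t'}y_{t'}\ge1$. For each local unit $i$ and sign $\sigma$, it also contains the test of Assumption 3 with $z=t_{<i}$ and $a=\sigma t_i-\eta$.

After padding, each system has $m=2W+1$ rows. Its entries are integers of absolute value at most $M=\Lambda/\eta$.

We also constrain the number $n_t$ of nodes of each color. If unit $i$ is the mean readout of unit $j$, we require
$$\Big|\sum_tn_t(t_j-r_i)\Big|\le\eta\sum_tn_t.\tag{2}$$
If it is the max readout of unit $j$, we require
$$\sum_{t:\,t_j>r_i}n_t=0,\qquad\sum_{t:\,t_j=r_i}n_t\ge1.\tag{3}$$
A colored graph is *$r$-admissible* if every node satisfies the system of its color, and (2) and (3) hold.

**Lemma 12.** *Every $(G,x)$ has an $r$-admissible coloring for some $r$ with $r_W\ge\Theta(G,x)-\delta$. Conversely, every $r$-admissible graph has an input $x$ with $|\Theta(G,x)-r_W|\le\varepsilon$.*

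*Proof.* Round every unit down to $\Gamma$, and give each node its correct flag. By stability, the rounded states satisfy (1) within $(\Lambda+1)\delta=\eta$. Hence their colors are retained and pass all tests. Rounding down commutes with the maximum, and the rounded mean is within $\delta$ of the mean of the rounded values. This gives (2) and (3).

Conversely, read $x$ from the input coordinates of the colors. The colors satisfy every local or readout equation within $2\eta$. Let $\Delta_i$ be the largest difference between a true unit and its color coordinate, over all nodes and the first $i$ units. Readouts are 1-Lipschitz in the maximum norm, so
$$\Delta_d=0,\qquad\Delta_i\le\Lambda\Delta_{i-1}+2\eta.$$
Therefore $\Delta_W\le2\eta\Lambda^W=\varepsilon$. ∎

The algorithm returns the largest $r_W$ for which an $r$-admissible graph exists. By Lemma 12, this number is within $\varepsilon$ of the value. Any graph admissible for that $r$ attains an output of at least $\operatorname{val}(\Theta)-2\varepsilon$. It remains to decide admissibility.

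### A.2 Neighborhoods as Circulations

For each color $t$, form a digraph $\mathcal D_t$ on $\{-2mM,\dots,2mM\}^m$, with loops and parallel arcs allowed. It has the following arcs, whenever both endpoints lie in the box:

- arcs labeled $t'$, which add column $t'$ of $A_t$;
- slack arcs, which subtract a standard basis vector;
- one *closing arc*, from $b_t$ to $0$.

A circulation is a nonnegative flow conserved at every vertex. For a circulation $f$, let $n(f)$ be its flow on the closing arc, and $e(f)_{t'}$ its total flow on arcs labeled $t'$.

**Lemma 13.** *Let $n\ge1$. A vector $e\in\mathbb N^T$ is a sum of $n$ solutions $y\in\mathbb N^T$ of $A_ty\ge b_t$ if and only if some integer circulation on $\mathcal D_t$ has $n(f)=n$ and $e(f)=e$.*

*Proof.* Given a solution $y$, take $y_{t'}$ copies of column $t'$, then $(A_ty-b_t)_i$ copies of the negative of basis vector $i$, and one copy of $-b_t$. These vectors sum to zero and have maximum norm at most $M$. By Theorem 16, some ordering has all partial sums of norm at most $mM$.

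Rotate this ordering so that $-b_t$ comes last. Each new partial sum is a difference of two old ones, so it has norm at most $2mM$. We obtain a closed walk in $\mathcal D_t$ with label counts $y$ that uses the closing arc once. Adding $n$ such walks gives the circulation.

Conversely, decompose an integer circulation into simple directed cycles. Exactly $n$ of them use the closing arc, and their label counts satisfy $A_ty\ge b_t$. The label counts of the other cycles satisfy $A_ty\ge0$. Add all of the latter to one of the former. ∎

**Lemma 14.** *Consider a nonempty finite list of colored nodes with prescribed neighbor counts. Let $e_{tt'}$ be the total number of neighbors of color $t'$ prescribed to nodes of color $t$. If $e$ is symmetric, some simple graph consists of $2k$ copies of each listed node, all with their prescribed counts, where $1\le k\le1+\sum e_{tt'}$.*

*Proof.* Take a left and a right copy of the list, with a half-edge for each prescribed neighbor. Match left half-edges from color $t$ to color $t'$ with right half-edges from $t'$ to $t$. This gives a bipartite multigraph.

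Let $k$ be its largest edge multiplicity, or $1$ if it has no edges. Replace each node $u$ by the nodes $(u,i)$, $i\in\mathbb Z_k$. Replace the $j$th parallel edge from a left node $u$ to a right node $v$ by the edges joining $(u,i)$ to $(v,i+j)$. The resulting graph is simple and has the prescribed counts. ∎

### A.3 The Algorithm

For $S\subseteq T$, let $P(S)$ be the polyhedron of families of real circulations $(f_t)_{t\in T}$, with $f_t$ on $\mathcal D_t$, such that
$$f_t=0\quad(t\notin S),\qquad e(f_t)_{t'}=e(f_{t'})_t\quad(t,t'\in T),$$
and such that $n_t=n(f_t)$ satisfies (2) and (3). This polyhedron is closed under addition and under multiplication by scalars at least one.

Start with $S=T$. While there is a color $t\in S$ for which $P(S)$ has no point with $n_t\ge1$, delete it. We claim that the final set is nonempty exactly when an $r$-admissible graph exists.

Suppose that such a graph exists. By Lemma 13, it gives a point of $P(S)$ whenever $S$ contains its colors. This point has $n_t\ge1$ for each of those colors, so none is ever deleted.

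Conversely, suppose that the final set is nonempty. For each $t\in S$, choose a rational point of $P(S)$ with $n_t\ge1$. Add these points and clear denominators. The result is an integer point with $n_t\ge1$ for every $t\in S$, and no flow for other colors. Lemma 13 splits it into individual neighborhoods, and Lemma 14 realizes them. All counts $n_t$ are multiplied by the same positive integer, so (2) and (3) remain true. This proves the claim.

There are at most $|\Gamma|^W$ vectors $r$ and $2|\Gamma|^W$ colors, and each digraph has $(4mM+1)^m$ vertices. The number and encoding lengths of the linear programs are thus $(\Lambda^W/\varepsilon)^{O(W)}$. Theorem 17 gives the running time. It also gives points of bit length $(\Lambda^W/\varepsilon)^{O(W)}$. Summing them, clearing denominators and applying Lemma 14 preserve this bound on the bit length of the number of nodes. ∎

## Appendix B. Proof of Theorem 9

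Let $\Lambda\ge2$ be an integer bounding the Lipschitz constant of $\psi$ for the maximum norm. We also require it to bound the sum of the absolute coefficients of each affine unit, bias included. One can compute such a $\Lambda\le2^{\operatorname{poly}(|\Theta|)}$. Put $R=\Lambda^W$.

In any contraction model, induction on the units gives two facts. First, $\|h_i\|_{L^2}\le R$. Second, suppose that functions $z_1,\dots,z_W$ agree with the inputs and satisfy each equation within $\eta$ in $L^2$. Then
$$\|h_i-z_i\|_{L^2}\le R\eta\quad\text{for all }i.\tag{4}$$

**The program.** Set
$$\delta=\frac{\varepsilon}{8\Lambda^2R},\qquad Q=WR^2,\qquad\rho=\frac Q\delta.$$
Let $T$ consist of the points of $(\delta\mathbb Z\cap[-\rho,\rho])^W$ whose input coordinates lie in $[0,1]$. For each pointwise unit $i$, compute rationals $g_i(t)$ with
$$0\le g_i(t)-\big(F_i(t_{<i})-t_i\big)^2\le\delta^2.$$
For $c\in T$, let $P_c$ be the polytope of pairs $(\mu,e)$ with nonnegative entries such that $e$ is symmetric, $\sum\mu_t=1$, $\sum e_{tt'}\le1$, and
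$$\Big|\sum_{t'}e_{tt'}t'_j-\mu_tt_i\Big|\le\delta\Big(\mu_t+\sum_{t'}e_{tt'}\Big)\quad\text{for all $t$ and all units }h_i=\hat Ah_j,\tag{5}$$
$$\sum_t\mu_tg_i(t)\le5\Lambda^2\delta^2\quad\text{for all pointwise units }i,\tag{6}$$
$$\Big\|\sum_t\mu_tt-c\Big\|_\infty\le\delta.\tag{7}$$

Put $\kappa=\delta^2/(4\Lambda^2\rho^2|T|)$. If $P_c$ is nonempty, use Theorem 17 to compute
$$\min_{(\mu,e)\in P_c}\lambda_{\max}(e-\operatorname{diag}\mu)$$
within $\kappa/2$. *Accept* $c$ if the result is at most $\kappa/2$. Return the largest $\psi(c)$ over accepted $c$, evaluated within $\varepsilon/2$. Since $|T|=(\Lambda^W/\varepsilon)^{O(W)}$, the running time is as claimed.

**Every graph gives an accepted point.** Take a graph with $n$ nodes, states $h(v)$ and mean state $\bar h$. Then $n^{-1}\sum_v\|h(v)\|_\infty^2\le Q$. Define
$$\lambda_v=\frac{\rho}{\max(\rho,\|h(v)\|_\infty)},\qquad U=\{v:\lambda_v<1\}.$$
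The second-moment bound gives
$$\sum_{v\in U}\frac1{n\lambda_v^2}\le\frac Q{\rho^2}=\frac{\delta^2}Q,\qquad\sum_{v\in U}\frac{\|h(v)\|_\infty}{n\lambda_v}\le\frac Q\rho=\delta.\tag{8}$$
Thus $Z=\sum_v1/(n\lambda_v^2)$ lies in $[1,1+\delta^2/Q]$. Set
$$h'(v)=\lambda_vh(v),\qquad\mu'_v=\frac1{nZ\lambda_v^2},\qquad e'_{uv}=\frac{\hat A_{uv}}{nZ\lambda_u\lambda_v}.$$
Applying $\hat A\preceq I$ to the vector $(f_v/\lambda_v)_v$ shows that $e'\preceq\operatorname{diag}\mu'$. The states $h'$ lie in $[-\rho,\rho]^W$, have inputs in $[0,1]^d$, and satisfy every convolution equation of this model exactly.

The pointwise equations hold exactly outside $U$. On $U$, their error is at most $\Lambda$. Indeed, it is zero for ReLU, at most the absolute bias for an affine unit, and at most $2$ for tanh or sigmoid. By (8), their $L^2(\mu')$ error is at most $\Lambda\delta/\sqrt Q\le\delta$. Also by (8),
$$\Big\|\sum_v\mu'_vh'(v)-\bar h\Big\|_\infty\le\delta+R\delta^2/Q\le2\delta.$$

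Round $h'$ down to the grid. Merge nodes with equal rounded states by adding their entries of $\mu'$ and $e'$. The resulting pair satisfies $e\preceq\operatorname{diag}\mu$, as we see by restricting to vectors constant on the merged classes. In particular, $\sum e_{tt'}\le1$.

Summing the exact convolution equations over a class and then rounding gives (5). The pointwise errors are now at most $\delta+(\Lambda+1)\delta\le2\Lambda\delta$ in $L^2$, which gives (6). Let $c$ be $\sum_t\mu_tt$ rounded down. Then (7) holds, $c$ is accepted, and $\|c-\bar h\|_\infty\le4\delta$. Consequently,
$$\psi(c)\ge\Theta(G,x)-4\Lambda\delta\ge\Theta(G,x)-\varepsilon/2.$$

**Every accepted point is nearly attained.** If $c$ is accepted, some $(\mu,e)\in P_c$ satisfies $e\preceq\operatorname{diag}\mu+\kappa I$. Hence
$$\tilde\mu_t=\frac{\mu_t+\kappa}{1+\kappa|T|},\qquad\tilde e=\frac e{1+\kappa|T|}$$
is a contraction model. Let $A$ be its operator, and consider the functions $z_i(t)=t_i$.

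The pointwise errors never exceed $2\Lambda\rho$. By (6), their squared $L^2(\tilde\mu)$ norms are at most
$$5\Lambda^2\delta^2+\kappa|T|(2\Lambda\rho)^2\le9\Lambda^2\delta^2.$$
For a convolution unit, (5) gives
$$|(Az_j)(t)-t_i|\le\delta\big(1+(A\mathbf 1)(t)\big)+\frac{\kappa\rho}{\mu_t+\kappa}.$$
The right side has norm at most $2\delta+\rho\sqrt{\kappa|T|}\le3\delta$.

By (4), the true units on this model are within $3\Lambda R\delta$ of the $z_i$. The mean of $z$ under $\tilde\mu$ is within $\delta+2\rho\kappa|T|\le2\delta$ of $c$. The output of the model is therefore at least
$$\psi(c)-\Lambda(3\Lambda R+2)\delta\ge\psi(c)-\varepsilon/2.$$
Lemma 8 gives $\operatorname{val}(\Theta)\ge\psi(c)-\varepsilon/2$. The largest accepted $\psi(c)$ is thus within $\varepsilon/2$ of the value. ∎

## Appendix C. Proofs of the Lower Bounds

Affine and ReLU units compute minima, maxima, absolute values and clipping. They simulate Boolean circuits on Boolean inputs with polynomial overhead. They also multiply $y\in[0,1]$ by a bit $\beta$, through $\operatorname{ReLU}(y+\beta-1)$. We use these operations freely.

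### C.1 Proof of Theorem 10

Nodes will carry Boolean labels $\ell(v)$. The first three bits of a label are its *role*.

**Lemma 15.** *Let a Boolean circuit compute a map $\tau$ from labels to labels. A network of polynomial size, with one round of mean aggregation, computes a unit $p_\tau$ with the following property on Boolean-labeled graphs. The number $p_\tau(v)$ is nonnegative and at most the fraction of neighbors of $v$ labeled $\tau(\ell(v))$. Equality holds if all neighbors having the role of $\tau(\ell(v))$ have that label.*

*Proof.* For each role $\omega$, aggregate the fraction $\nu_\omega$ of neighbors with that role. Also aggregate the fraction $\nu_{\omega,i,\beta}$ with role $\omega$ and $i$th bit $\beta$. Fractions are zero at isolated nodes. Node $v$ computes $\ell'=\tau(\ell(v))$ and its role $\omega$, and sets
$$p_\tau(v)=\operatorname{ReLU}\Big(\nu_\omega-\sum_i\nu_{\omega,i,1-\ell'_i}\Big).$$
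The inequality is a union bound. In the equality case, the sum vanishes. ∎

Obtain $\ell$ by clipping $2x-1/2$ to $[0,1]$ coordinatewise. Let
$$\gamma(v)=4\sum_i\min\big(x_i(v),1-x_i(v)\big).$$
This vanishes on Boolean inputs, and $\gamma(v)<1$ forces $\ell(v)$ to be Boolean. Both constructions have the form
$$\Theta=\max_v\operatorname{init}(v)-\max_v\big(\gamma(v)+\pi(v)\big).$$
Here $\operatorname{init}\in[0,1]$ tests for a specified initial label, and $\pi\ge0$ is a penalty. Always $\Theta\le1$. If $\Theta>0$, then all labels are Boolean, the initial label occurs, and $\pi<1$ everywhere.

**Part 1.** Every language in EXPTIME is decided by an alternating polynomial-space machine (Chandra et al., 1981). We may assume that all computation paths halt and that every nonhalting configuration has two successors.

A label consists of a role and a configuration. The role records a depth modulo $3$ and a branch bit. For $b\in\{0,1\}$, let $\tau_b$ increment the depth, set the branch bit to $b$, and move to successor $b$. The initial label contains the initial configuration on the given word.

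Let $p$ equal $\min(p_{\tau_0},p_{\tau_1})$ at universal configurations and $\max(p_{\tau_0},p_{\tau_1})$ at existential ones. Let it equal $1$ at accepting halting configurations and $0$ at all other labels. Set $\pi=\operatorname{ReLU}(1-3p)$.

If the machine accepts, take an accepting computation tree. Its degrees are at most three, and the neighbors of each node have distinct roles. Thus $p\ge1/3$ everywhere, and $\Theta=1$.

If $\Theta>0$, then $p>0$ everywhere. Every universal configuration that occurs has both successors in the graph, and every existential one has at least one. No rejecting halting configuration occurs. By induction on the remaining computation time, every reachable configuration that occurs leads to acceptance. This includes the initial configuration.

**Part 2.** A label now consists of a depth modulo $3$, a zero branch bit and a $q$-bit counter. The initial label is zero, and $\tau$ increments the depth and the counter. Set $\pi=\operatorname{ReLU}(10-15p_\tau)$, except at counter value $2^q-1$, where $\pi=0$. The complete binary tree of depth $2^q-1$ has output $1$.

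Suppose that $\Theta>0$. Let $V_k$ be the set of nodes whose label is the $k$th iterate of the initial label. Let $E_k$ count the edges between $V_k$ and $V_{k+1}$. For $k<2^q-1$, every node of $V_k$ has more than $3/5$ of its neighbors in $V_{k+1}$. Hence $E_0\ge1$ and
$$E_k\ge\tfrac35(E_k+E_{k-1}),\qquad\text{so}\qquad E_k\ge\tfrac32E_{k-1}\quad(1\le k\le2^q-2).$$
It follows that $|V|^2\ge(3/2)^{2^q-2}$. ∎

### C.2 Proof of Theorem 11

We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is undecidable (Minsky, 1967). We assume that the initial state is not halting.

Encode the configuration at time $k$ by a vector $y^{(k)}$. It contains a one-hot role $k\bmod3$, a one-hot control state, and the numbers $2^{-c_1},2^{-c_2},2^{-k}$, where $c_1,c_2$ are the counters. For $a=2^{-c}$, the bit $\operatorname{ReLU}(2a-1)$ tests whether $c=0$. Increments and decrements halve and double $a$. We can therefore construct a ReLU map $f$, clipped to the unit cube, with $f(y^{(k)})=y^{(k+1)}$ until the machine halts.

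The input at $v$ is a vector $y_v$ of this format together with a number $\iota_v\in[0,1]$. If $v$ has role $\omega$, call its neighbors of role $\omega+1$ *successors*, and those of role $\omega-1$ *predecessors*. We impose four conditions at every node.

1. The role and control-state blocks of $y_v$ are one-hot.
2. The fraction of neighbors that are successors lies in $\{0,\frac12,1\}$, and is zero only at a halting state. If it is positive, the successors' vectors have mean $f(y_v)$.
3. The fraction of neighbors that are predecessors lies in $\{0,\frac12,1\}$. If it is positive, the mean of $f(y_u)$ over the predecessors is $y_v$.
4. $\min(\iota_v,\|y_v-y^{(0)}\|_1)=0$.

These conditions amount to the vanishing of a nonnegative unit $\pi$ at all nodes. Conditions 1 and 4 are pointwise and piecewise linear. For condition 2, aggregate the indicator of each role and its product with $y_u$. Select the two means $\nu$ and $Y$ for the successor role, and use the penalty
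$$\min_p\big(|\nu-p|+\|Y-pf(y_v)\|_1\big),$$
where $p$ ranges over the permitted fractions. Condition 3 is expressed in the same way. One round of aggregation suffices. Define
$$\Theta=-\operatorname{mean}_v\pi(v)-\operatorname{ReLU}\big(\tfrac12-\operatorname{mean}_v\iota_v\big).$$

Suppose that the machine halts at time $N$. Take sets $V_1,\dots,V_N$ of size $N$, and join consecutive sets completely. Attach $N$ leaves to each node of $V_1$, and call the set of leaves $V_0$. Give $V_k$ the vector $y^{(k)}$, and let $\iota$ be the indicator of $V_0$. All four conditions hold, and $V_0$ contains half of the nodes. Thus $\Theta=0$.

Conversely, suppose that $\Theta\ge0$. Then all four conditions hold, and some node carries $y^{(0)}$. Write $u\to v$ when $v$ is a successor of $u$, and put $\Delta_{uv}=y_v-f(y_u)$. Conditions 2 and 3 give
$$\sum_{v:\,u\to v}\Delta_{uv}=0\quad\text{for each }u,\qquad\sum_{u:\,u\to v}\Delta_{uv}=0\quad\text{for each }v.$$
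Therefore
$$\sum_{u\to v}\|\Delta_{uv}\|_2^2=\sum_v\Big\langle y_v,\sum_{u:\,u\to v}\Delta_{uv}\Big\rangle-\sum_u\Big\langle f(y_u),\sum_{v:\,u\to v}\Delta_{uv}\Big\rangle=0.$$
Every edge $u\to v$ thus satisfies $y_v=f(y_u)$. If the machine did not halt, following successors would produce nodes carrying $y^{(0)},y^{(1)},\dots$. Their time coordinates are distinct, which is impossible in a finite graph. ∎

## Appendix D. Examples

We prove Proposition 5. An aggregation lies between its smallest and largest messages, or equals zero. Interval arithmetic therefore gives a range $R\le2^{\operatorname{poly}(|\Theta|)}$. On the corresponding box, all feedforward maps have magnitudes and Lipschitz constants at most $2^{\operatorname{poly}(|\Theta|)}$. They can be evaluated to a given number of bits in polynomial time. We take $\Lambda\ge R$ large enough for the bounds below.

**Example 1.** Stability is immediate. For the test, compute a rational $\tilde F$ with $\sigma F\le\tilde F\le\sigma F+\eta$. Take $\varphi=0$, with $b=0$ if $\tilde F\ge a$ and $b=1$ otherwise.

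**Example 2.** Write $F=\sum_jp_jg_j$, where $p$ is the softmax of the logits $s_j$. Then $\partial F/\partial g_j=p_j$ and $\partial F/\partial s_j=p_j(g_j-F)$. If the messages are bounded by $C$, integration along a segment gives
$$|F-F'|\le\max_j|g_j-g'_j|+2C\max_j|s_j-s'_j|.$$
This proves stability, uniformly in the degree.

For the test, put $c_j=e^{s_j+B}\in[1,e^{2B}]$ and $u_j=2c_j(\sigma g_j-a)/\eta$. Compute an integer $\varphi(z_j)\in[u_j,u_j+2]$. If $\sigma F\ge a$, then $\sum_j\varphi(z_j)\ge0$. The latter inequality implies $\sum_ju_j\ge-2\sum_jc_j$, that is, $\sigma F\ge a-\eta$. We take $b=0$, or $b=-\varphi(z)$ when the node itself is included. All coefficients are at most $2e^{2B}(C+R+1)/\eta+2$ in absolute value.

**Example 3.** Order statistics are monotone and 1-Lipschitz in the maximum norm, which gives stability. Replace each message by a rational $\tilde g_j$ with $0\le\sigma(\tilde g_j-g_j)\le\eta$. Then $0\le\sigma(\tilde F-F)\le\eta$, so it suffices to test $\sigma\tilde F\ge a$ exactly. For any threshold $\theta$,
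$$\max_j\tilde g_j\ge\theta\iff\sum_j\mathbf 1_{\tilde g_j\ge\theta}\ge1,\qquad\max_j\tilde g_j\le\theta\iff-\sum_j\mathbf 1_{\tilde g_j>\theta}\ge0,$$
$$\operatorname{med}_j\tilde g_j\ge\theta\iff\sum_j(2\cdot\mathbf 1_{\tilde g_j\ge\theta}-1)\ge1,\qquad\operatorname{med}_j\tilde g_j\le\theta\iff\sum_j(2\cdot\mathbf 1_{\tilde g_j\le\theta}-1)\ge0.$$
These are tests of the required form. ∎

## Appendix E. Useful Results

**Theorem 16 (Steinitz lemma; Grinberg and Sevast'yanov, 1980).** *For any norm on $\mathbb R^m$, a finite family of vectors of norm at most $M$ that sums to zero can be ordered so that every partial sum has norm at most $mM$.*

**Theorem 17 (Linear and convex programming; Grötschel et al., 1988).** *Feasibility of a rational system of linear inequalities can be decided in polynomial time, and a rational solution of polynomial bit length can be found when one exists. If a convex function on $\mathbb R^n$ can be evaluated to any given number of bits in polynomial time, its minimum over a nonempty rational polytope can be computed within $\kappa$ in time polynomial in the input length and $\log(1/\kappa)$.*
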